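# DIMENSION-FREE REGULARITY OF DISINTEGRATION IN GAUSSIAN SEMIALGEBRAIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a standard Gaussian vector in $\mathbb R^n$ and $Y=\phi(X)\in\mathbb R^m$, where $\phi$ is a semialgebraic function, of bounded complexity, of boundedly many polynomials of bounded degree. Fix $c>0$. Couple two copies of $Y$ so that each polynomial of a certain bounded degree takes different signs on them with probability at most $\kappa$. We prove that the corresponding conditional distributions of $X$ are at mean Wasserstein distance $O(\kappa^{1-c})$. The bound is independent of $n$ and of all coefficients, and assumes no nondegeneracy. It fails for $c=0$. As a consequence, one rule, which sees only the observation and the outputs of $N$ prior simulations, samples the conditional distribution in all these models with mean Wasserstein error $N^{-1/m+o(1)}$. The exponent is optimal among rules that return one of the simulations. The constants are not explicit.

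## 1. INTRODUCTION

Let $X$ be a standard Gaussian vector in $\mathbb R^n$, let $\phi:\mathbb R^n\to\mathbb R^m$ be a map, and let $P_y$ be the conditional distribution of $X$ given $Y=\phi(X)=y$. How does $P_y$ vary with $y$? How many simulations does it take to sample from it approximately? Do the answers deteriorate when $n$ is large, or when $\phi$ is almost degenerate?

Lee [Lee20] proposed to compute $P_y$ by minimizing a loss function, and justified this assuming that $y\mapsto P_y$ is uniformly continuous in the Wasserstein distance $W$. Our aim is to prove a regularity property from the form of the model alone.

Two examples show what such a property cannot be. First, take
$$\phi(x)=x^2(1-x).$$
Then $P_y$ tends to the point mass at $0$ as $y\downarrow0$, and to the point mass at $1$ as $y\uparrow0$. So continuity fails, and we should average over observations. Second, take
$$\phi(x_1,x_2)=(x_1,\;x_1^2+\delta x_2),\qquad\delta>0.\tag{1.1}$$
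Here $Y$ determines $X$, but observations at distance $\delta$ have conditional distributions at distance $1$. So Euclidean distance between observations gives no estimate that is uniform in the coefficients, although the covariance of $Y$ is well conditioned.

In both examples an algebraic hypersurface of low degree separates the offending observations. We show that this is the only obstruction. Suppose that $\phi$ is a semialgebraic function, of complexity at most $d$, of $d$ polynomials of degree at most $d$. For every $c\in(0,1)$ there are $B,C$, depending only on $m,d,c$, such that any two coupled copies $Y,Y'$ of the observation satisfy
$$\mathbb E\,W(P_Y,P_{Y'})\le C\Big(\sup_{\deg R\le B}\mathbb P\big(\operatorname{sgn}R(Y)\ne\operatorname{sgn}R(Y')\big)\Big)^{1-c}.$$
This is Theorem 5.3. Here $W$ uses the unnormalized Euclidean metric, in which two independent draws of $X$ are about $\sqrt{2n}$ apart. Theorem 6.1 deduces that $N$ simulations suffice for mean error $CN^{-1/m+c}$. Thus the exponent of the simulation cost depends only on the number of observed quantities.

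The second section contains definitions and standard facts. In the third, we reduce the model to boundedly many variables, using a result of Kane. In the fourth, we parametrize the fibers of a semialgebraic map. The fifth section proves the main theorem and the sixth constructs the sampling rule. The last two discuss earlier work and applications.

## 2. DISINTEGRATION

Write $P=\mathcal N(0,I_n)$ and $\nu=\phi_*P$.

**Definition 2.1.** A disintegration of $P$ with respect to $\phi$ is a measurable family of probability measures $\{P_y\}$ such that $P=\int P_y\,\nu(dy)$ and $P_y(\phi=y)=1$ for $\nu$-almost every $y$.

It exists and is unique almost everywhere [CP97].

**Definition 2.2.** A semialgebraic set has *complexity* at most $d$ if it is a Boolean combination of sign conditions on at most $d$ polynomials of degree at most $d$. The complexity of a map is that of its graph. A *model of size $d$* is a map
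$$\phi=\Psi\circ(f_1,\dots,f_d):\mathbb R^n\to\mathbb R^m,$$
where the $f_i$ are polynomials of degree at most $d$ and $\Psi:\mathbb R^d\to\mathbb R^m$ is semialgebraic of complexity at most $d$.

The dimension $n$ and all coefficients are unrestricted, and $\Psi$ may be discontinuous. Examples of bounded size include polynomial maps of bounded degree, sample correlations and skewnesses for any sample size, and ReLU networks with boundedly many neurons and any number of inputs.

**Definition 2.3.** A *pairing* is a measure $\pi$ on $\mathbb R^m\times\mathbb R^m$ whose marginals are both at most $\nu$. Its *crossing probability* in degree $B$ is
$$\kappa_B(\pi)=\sup_{\deg R\le B}\pi\{(y,y'):\operatorname{sgn}R(y)\ne\operatorname{sgn}R(y')\},$$
where $R$ ranges over real polynomials and $\operatorname{sgn}$ takes values in $\{-1,0,1\}$.

The distance $W(\mu,\mu')$ is the supremum of $\mu(g)-\mu'(g)$ over 1-Lipschitz $g$. A *test function* is a 1-Lipschitz function with $|g|\le1$, and $\|\mu\|_*$ is the supremum of $\mu(g)$ over test functions. A *test family* is a Borel function $g(y,x)$ that is a test function of $x$ for each $y$. Countably many smooth test functions determine $\|\cdot\|_*$. Hence, for an integrable family of signed measures,
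$$\int\|\mu_y\|_*\,\lambda(dy)=\sup_{\text{test families}}\int\mu_y(g(y,\cdot))\,\lambda(dy).\tag{2.1}$$

Throughout, "bounded" quantities and constants $C$ never depend on $n$, on coefficients, or on the small parameters $\epsilon,\delta,\eta$. We write $\|\cdot\|$ for the norm of $L^2(P)$, $L=\Delta-x\cdot\nabla$, and $\Gamma_f=(\nabla f_i\cdot\nabla f_j)_{ij}$. We use the following standard facts.

- For polynomials of bounded degree, all $L^p(P)$ norms with $1\le p<\infty$ are comparable, independently of $n$. Moreover $\|Lf\|\le C\|f\|$ and $\|fg\|+\|\nabla f\cdot\nabla g\|\le C\|f\|\|g\|$ [Bog98].
- A nonzero polynomial of degree at most $D$ satisfies the Carbery–Wright inequality $P(|f|\le t\|f\|)\le C_Dt^{1/D}$. The same holds for the uniform distribution on a cube [CW01].
- A 1-Lipschitz function satisfies $P(|g-P(g)|>t)\le2e^{-t^2/2}$ [Bog98].
- With $\operatorname{div}_PV=\operatorname{div}V-x\cdot V$, we have $\mathbb E[V\cdot\nabla g]=-\mathbb E[g\operatorname{div}_PV]$ and
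$$\operatorname{div}_P(u\nabla f)=uLf+\nabla u\cdot\nabla f.\tag{2.2}$$
- In boundedly many variables, projection, differentiation, $C^2$ cell decomposition and semialgebraic choice preserve bounded complexity [vdD98]. A semialgebraic map with discrete fibers is injective on each of boundedly many semialgebraic pieces. We never apply these operations in $\mathbb R^n$.

## 3. REDUCTION TO BOUNDEDLY MANY VARIABLES

Example (1.1) shows that a tiny change of the polynomials can change the disintegration completely. The first three lemmas re-encode the polynomials so that this cannot happen.

**Lemma 3.1.** *Let $D,r\ge1$ and $K=2\binom{D+r-1}{r-1}+1$. Among any $K$ orthonormal polynomials of degree at most $D$ there are $r$, forming a vector $F$, with $\mathbb E\det\Gamma_F\ge1/C$. Here $C=C(D,r)$.*

*proof of lemma 3.1.* Let $f$ be the vector of all $K$ polynomials, and let $X_1,\dots,X_K$ be independent copies of $X$. Consider the random polynomial map
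$$\Phi(\omega)=f\Big(\sum_i\omega_iX_i\Big),\qquad\omega\in S^{K-1}.$$
It belongs to a finite-dimensional space that does not depend on $n$. Its norm has bounded moments, since $\sum\omega_iX_i$ has law $P$ for each $\omega$. Orthonormality gives
$$\mathbb E\det(\Phi(e_1),\dots,\Phi(e_K))^2=K!.$$
The derivatives of $\sum\omega_iX_i$ in orthonormal tangent directions are independent standard Gaussian vectors, independent of the sum. So the $r\times r$ minors of $d\Phi(\omega)$ belonging to a subvector $F$ have second moment $r!\,\mathbb E\det\Gamma_F$.

Suppose the lemma fails, and take a limit in law of $\Phi$ along counterexamples. Almost surely the limit has rank less than $r$ everywhere. With positive probability its components are linearly independent. Fix a map with both properties.

At a point of maximal rank $r'<r$, choose a great $r'$-sphere on which the rank at that point is still $r'$. By the constant rank theorem, a linear combination of the components that vanishes on this sphere vanishes on an open set, hence everywhere. Thus the restrictions to the sphere are linearly independent. But polynomials of degree at most $D$ on an $r'$-sphere form a space of dimension at most $2\binom{D+r'}{r'}<K$. □

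**Lemma 3.2.** *Let $f=(f_1,\dots,f_d)$ be nonconstant, of degree at most $d$. There are vectors $F,S$ of polynomials of norm $1$, of bounded length and degree, and a semialgebraic map $\Xi$ of bounded complexity, such that*
$$\mathbb E\det\Gamma_F\ge1/C,\qquad f=\Xi(F,\operatorname{sgn}S)\quad\text{almost surely.}$$
*All bounds depend only on $d$.*

*proof of lemma 3.2.* Let $r\ge1$ be the maximal rank of $df$. Some $r$ components of $f$ are algebraically independent, so $\{R(f):\deg R\le j\}$ has dimension at least $\binom{j+r}{r}$. For some bounded $j$ this exceeds $2\binom{dj+r-1}{r-1}$. Lemma 3.1, applied to an orthonormal basis, gives $F=(F_1,\dots,F_r)$.

For each $i$ there is a nonzero polynomial $G_i(v,t)$ of bounded degree with $G_i(F,f_i)=0$. Otherwise the same count would give $r+1$ polynomials in $f$ whose gradients are somewhere independent.

The image of $F$ has interior points, so almost surely $G_i(F(X),\cdot)$ is not the zero polynomial. By Thom's lemma [BPR06], a real root of a nonzero univariate polynomial is determined by the signs of the derivatives there. Let $S$ list the nonzero polynomials among the $(\partial_t^lG_i)(F,f_i)$, normalized. The signs of the others are $0$. Let $\Xi_i$ return the root of $G_i(v,\cdot)$ with the prescribed signs, or $0$ if there is no unique such root. □

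**Lemma 3.3.** *Let $F,S$ be as in lemma 3.2, of degree at most $D=D(d)$. There is $\alpha=\alpha(d)>0$ with the following property. If $\tilde F,\tilde S$ have degree at most $D$ and are within $\delta$ of $F,S$ in norm, componentwise, then every test family satisfies*
$$|\mathbb Eg(F,\operatorname{sgn}S,X)-\mathbb Eg(\tilde F,\operatorname{sgn}\tilde S,X)|\le C\delta^\alpha.$$

*proof of lemma 3.3.* Put $F^t=F+t(\tilde F-F)$, $\Gamma_t=\Gamma_{F^t}$ and $\Delta_t=\det\Gamma_t$. We may assume $\delta$ so small that $\mathbb E\Delta_t\ge1/C$ on $[0,1]$. Then $F$ and $\tilde F$ have absolutely continuous laws. By mollification, we may assume that $g(v,s,x)$ is smooth in $(v,x)$ with bounded gradient.

By Carbery–Wright and Chebyshev's inequality, $\operatorname{sgn}S\ne\operatorname{sgn}\tilde S$ has probability at most $C\delta^{1/(2D)}$. So we may use $S$ in both expectations.

Fix a smooth $h:\mathbb R\to[0,1]$ that is $0$ below $1$ and $1$ above $2$. For $0<\eta<1$ set
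$$\chi_t=h(\Delta_t/\eta)\prod_jh(S_j^2/\eta),\qquad V_t=\sum_{i,j}(\Gamma_t^{-1})_{ij}(\tilde F_i-F_i)\nabla F^t_j.$$
Carbery–Wright gives $\mathbb E(1-\chi_t)\le C\eta^{1/C}$. On the support of $\chi_t$ the vector $\operatorname{sgn}S$ is locally constant and $V_t\cdot\nabla F^t_i=\tilde F_i-F_i$. Integration by parts therefore gives
$$\frac d{dt}\mathbb E[\chi_t\,g(F^t,\operatorname{sgn}S,X)]=\mathbb E\big[g\,\partial_t\chi_t-g\operatorname{div}_P(\chi_tV_t)-\chi_tV_t\cdot\nabla_xg\big].$$
By Cramer's rule, (2.2) and the moment bounds, the right side is at most $C\delta\eta^{-2}$ in absolute value. Take $\eta=\delta^{1/3}$. □

Next we approximate by polynomials in a few jointly nondegenerate variables. The input is the following special case of a result of Kane [Kan17, Proposition 10 of the arXiv version]. Here $p^{[j]}$ is the component of Hermite degree $j$.

**Theorem 3.4 (Kane).** *Let $\deg p\le j$, $\|p\|\le1$ and $P(|\nabla p|<\eta)>\eta^M$, with $\eta$ sufficiently small in terms of $j,M$. There are at most $C$ pairs of polynomials $a_l,b_l$ of degree less than $j$, with $\deg a_l+\deg b_l\le j$, such that*
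$$\|a_l\|\|b_l\|\le C\eta^{-1/2},\qquad\Big\|\Big(p-\sum_la_lb_l\Big)^{[j]}\Big\|\le C\eta^{1/2}.$$
*Here $C=C(j,M)$.*

The next lemma is a variant of the decompositions in [Kan17] and [DKK+24], and its proof follows their iterative scheme.

**Lemma 3.5.** *Fix $D,A>0$, $c\in(0,1)$ and a function $M:\mathbb N\to\mathbb N$. Let $f_i$ be boundedly many polynomials of degree at most $D$ and norm at most $1$. For all sufficiently small $\epsilon$, there are $k\le C$ polynomials $q_1,\dots,q_k$ of norm $1$, and polynomials $H_i$, such that $\|f_i-H_i(q)\|\le\epsilon^A$ and*
$$P(\lambda_{\min}(\Gamma_q)<\epsilon^c)\le\epsilon^{M(k)}.\tag{3.1}$$
*The polynomials $q_j$, $H_i$ and $H_i(q)$ all have degree at most $D$.*

*proof of lemma 3.5.* A *list* is a finite family of polynomials, each assigned a *level* in $\{1,\dots,D\}$ that is at least its degree. A list $q$ is *regular* if it is empty, or if its members have norm $1$ and (3.1) holds. Let $\mathcal R_j(q)$ be the span of $1$ and the products of members of $q$ whose levels sum to at most $j$. We say that $q$ *approximates a list within $C$* if each member of level $j$ of that list is within distance $C$ of $\mathcal R_j(q)$.

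To *reduce* a list, apply an orthogonal matrix within each level to make its members orthogonal, and discard those of norm at most $1$. Approximating the reduced list within a constant also approximates the original within a constant.

Put $\beta=c/(2\cdot8^{D+1})$ and $\beta_j=8^j\beta$. The *type* of a reduced list is $(k_D,v_D,\dots,k_1,v_1)$. Here $k_j$ counts the members of level $j$, and $v_j\ge0$ is the least integer for which the product of their norms is at most $\epsilon^{-\beta v_j}$.

We claim that, for small $\epsilon$, each reduced list is approximated within $C$ by a regular list of length at most $C$, with bounds depending only on its type and the fixed parameters. Applying this to the polynomials $\epsilon^{-A-1}f_i$, at level $D$, proves the lemma.

We use induction on the type in lexicographic order. Let $f$ be a reduced list of length $k$, and put $q_i=f_i/\|f_i\|$. If $q$ is regular, we are done. Otherwise, note that $\max|\nabla q_i|>\epsilon^{-\beta}$ has probability smaller than any power of $\epsilon$. Using an $\epsilon$-net of the sphere, we find a fixed unit vector $\xi$ such that
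$$P\big(|\nabla(\xi\cdot q)|\le2\epsilon^{c/2},\ \max_i|\nabla q_i|\le\epsilon^{-\beta}\big)>\epsilon^{M(k)+k+1}.$$

Let $\xi^{(i)}$ be the part of $\xi$ at level $i$, and let $j$ be the largest level with $|\xi^{(j)}|\ge\epsilon^{\beta_j}$. The polynomial $p=D^{-1}\sum_{i\le j}\xi^{(i)}\cdot q$ has norm at most $1$. On the above event,
$$|\nabla p|\le C\epsilon^{\beta_{j+1}-\beta}<\epsilon^{6\beta_j}.$$
Apply theorem 3.4 with $\eta=\epsilon^{6\beta_j}$. The polynomial $u=\xi^{(j)}\cdot q/|\xi^{(j)}|$, which has norm $1$, then decomposes as
$$u=\sum_la_lb_l+g+u'.$$
Here $\deg g<j$, $\|u'\|\le C\epsilon^{2\beta_j}\le\epsilon^\beta$, and after rescaling the factors, $a_l,b_l,g$ have norms at most $\epsilon^{-1}$.

Replace each $f_i$ of level $j$ by $f_i'=f_i-\langle f_i,u\rangle(u-u')$. Add the nonconstant polynomials among $a_l,b_l,g$, multiplied by $\epsilon^{-\beta v_j-1}$, at levels equal to their degrees. Then reduce.

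On the span of level $j$, the replacement sends $u$ to $u'$ and fixes $u^\perp$. It therefore multiplies the Gram determinant by at most $\epsilon^{2\beta}$. So either $k_j$ decreases, or $k_j$ is unchanged and $v_j$ decreases. Higher levels are unchanged. The new type is thus smaller, and it belongs to a finite set determined by the old type.

By induction, a regular list of bounded length approximates the new list within a constant. It approximates $a_l,b_l,g$ within $C\epsilon^{\beta v_j+1}$, and hence $u-u'$ within $C\epsilon^{\beta v_j}$. Since $|\langle f_i,u\rangle|\le\epsilon^{-\beta v_j}$, it approximates each $f_i$ within a constant. □

It is important that the exponent $3$ in the next lemma does not depend on $k$.

**Lemma 3.6.** *There is a function $M$ with the following property. Let $q_1,\dots,q_k$ have norm $1$ and degree at most $D$, and satisfy (3.1). Put $T=\epsilon^{-c}$. There is a function $0\le\chi\le1$ with $\mathbb E(1-\chi)\le C\epsilon$ such that*
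$$\chi P=\int_{[-3T,3T]^k}\sigma_z\,dz,$$
*where $\sigma_z$ is a finite measure on $\{q=z\}$. With $p(z)=\sigma_z(1)+\epsilon^{k+1}$, all $z,z'$ outside a null set satisfy*
$$p(z)\le C\epsilon^{-C},\qquad\|\sigma_z-\sigma_{z'}\|_*\le CT^3|z-z'|\,(p(z)+p(z')).\tag{3.2}$$
*Here $C=C(k,D,c)$.*

*proof of lemma 3.6.* Write $\Gamma=\Gamma_q$. Let $Z$ list the polynomials $q_i$, $Lq_i$, $\Gamma_{ij}$ and $\nabla q_l\cdot\nabla\Gamma_{ij}$. Set
$$G_a=\{\lambda_{\min}(\Gamma)\ge1/(aT),\ |Z|\le aT\}.$$
By (3.1) and the moment bounds, $P(G_1^c)\le C\epsilon^{M(k)}$. For $a=1,2,3$ choose a smooth function $\chi_a$ of $Z$, with values in $[0,1]$, equal to $1$ on $G_a$ and $0$ outside $G_{a+1}$. We can make its derivatives of order $j$ in $Z$ be $O(T^j)$. Put $\chi=\chi_2$.

The fields $V_i=\sum_j(\Gamma^{-1})_{ij}\nabla q_j$ satisfy $V_i\cdot\nabla q_j=\delta_{ij}$. By (2.2), $|V_i|+|\operatorname{div}_PV_i|\le CT^3$ on $G_4$. With $\mathcal D_iu=\operatorname{div}_P(uV_i)$, integration by parts gives
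$$\partial_i\,q_*(uP)=q_*((\mathcal D_iu)P)\tag{3.3}$$
in distributions, for the functions $u$ supported in $G_4$ used below.

Iterate (3.3) and test against $\int_{-\infty}^{z_1}\cdots\int_{-\infty}^{z_k}\varphi$, which is bounded by $\|\varphi\|_{L^1}$. This shows that $q_*(uP)$ has a density bounded by $\mathbb E|\mathcal D_1\cdots\mathcal D_ku|$. We apply this to $u=\chi$ and to
$$u_i=\chi_3(1-\chi_1)\big(1+(V_i\cdot\nabla\chi)^2\big)\ge|V_i\cdot\nabla\chi|.$$

By (2.2), in both cases $\mathcal D_1\cdots\mathcal D_ku$ is a bounded sum of products of derivatives of the cutoffs, entries of $\Gamma^{-1}$, and polynomials of bounded degree and norm. Its norm is therefore at most $CT^{A_k}$, where $A_k$ depends only on $k$. For $u=\chi$ this proves the existence of $\sigma_z$ and the bound on $p$.

For $u=u_i$, the expression vanishes almost everywhere on $G_1$. By Cauchy–Schwarz, the density is at most $CT^{A_k}\epsilon^{M(k)/2}$. Choosing $M(k)\ge2(A_k+k+1)$ makes this at most $C\epsilon^{k+1}$.

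Now apply (3.3) to $g\chi$, where $g$ is a smooth test function. Since $|\mathcal D_i(g\chi)|\le CT^3\chi+u_i$, we get
$$|\nabla_z\sigma_z(g)|\le CT^3p(z).$$
Taking $g=1$ shows that $\log p$ has a $CT^3$-Lipschitz version. Integration along a segment proves (3.2) when $|z-z'|\le T^{-3}$. For more distant points it is trivial. □

## 4. PARAMETRIZING THE FIBERS

A *chart* is a $C^1$ map $\psi:(0,1)^k\to(0,1)^k$ of the form
$$\psi_j(s)=a_j(s_1,\dots,s_{j-1})+s_j\,w_j(s_1,\dots,s_{j-1}),\qquad w_j>0.$$

**Lemma 4.1.** *Let $0<\delta\le1/3$ and $\ell=\log(1/\delta)$. Let $f_i:(0,1)^k\to[\delta,1/\delta]$ be boundedly many semialgebraic functions of bounded complexity. There are at most $C\ell^k$ semialgebraic charts of bounded complexity, with disjoint images covering all but volume $C\delta$ of the cube. In each chart, all $\log(f_i\circ\psi)$ and $\log w_j$ are $C^1$ with gradients at most $C\ell^k$.*

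Including $1+\mathbf 1_A$ among the functions forces each image to lie in $A$ or to avoid it. Functions defined only on a subset will be extended by $1$.

*proof of lemma 4.1.* We use induction on $k$, the case $k=0$ being trivial. Up to a null set, decompose the cube into boundedly many open cells
$$\{x'\in U,\ u_-(x')<x_k<u_+(x')\}.$$
We require that $u_\pm$ and the $f_i$ are $C^2$, and that $\partial_k\log f_i$ and $\partial_k^2\log f_i$ have constant signs. These derivatives are semialgebraic.

In the last variable, $\log f_i$ is monotone, convex or concave, and has oscillation at most $2\ell$. Hence
$$|\partial_k\log f_i|\le\frac{2\ell}{\min(x_k-u_-,\,u_+-x_k)}.$$
Consider the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, of length at least $\delta/2$, and their reflections about $1/2$. There are $O(\ell)$ of them, and they cover all but $O(\delta)$ of $(0,1)$. For one such interval $I=[b,b+|I|]$, put
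$$g_i(x',t)=f_i\big(x',\,u_-+(u_+-u_-)(b+t|I|)\big),\qquad0\le t\le1.$$
Then $|\partial_t\log g_i|\le2\ell$.

For each $x'$, the set $\{\nabla_{x'}\log g_i(x',t):0\le t\le1\}$ is compact. Choose from it a basis of its span of maximal volume. By Cramer's rule, every member is a combination of the chosen ones with coefficients in $[-1,1]$. Semialgebraic choice thus gives functions $t_{i1}(x'),\dots,t_{i,k-1}(x')$ selecting vectors with this last property, allowing repetitions.

Apply the induction hypothesis to
$$1+t_{ih},\qquad g_i(\cdot,t_{ih}),\qquad\max(u_+-u_-,\delta),\qquad1+\mathbf 1_{U\cap\{u_+-u_-\ge\delta\}}.$$
Keep the charts $\psi'$ with image in $U\cap\{u_+-u_-\ge\delta\}$. By the chain rule,
$$\nabla_{x'}\log g_i(\psi',t_{ih})\,d\psi'=d\big[\log g_i(\cdot,t_{ih})\circ\psi'\big]-\partial_t\log g_i\;d(t_{ih}\circ\psi')=O(\ell^k).$$
By the choice of the $t_{ih}$, the same bound holds with any $t$ in place of $t_{ih}$ on the left.

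Extend $\psi'$ by the last coordinate used in $g_i$, so that $w_k=|I|\,(u_+-u_-)\circ\psi'$. These charts have the required derivative bounds. Their number is $O(\ell^k)$. The total omitted volume is $O(\delta)$, because $\sum_I|I|\le1$. □

**Lemma 4.2.** *Let $\Psi:(0,1)^k\to\mathbb R^m$ be semialgebraic of bounded complexity, $0<\delta\le1/3$ and $\ell=\log(1/\delta)$. There are a $\sigma$-finite measure $\lambda$ on $\mathbb R^m$ and at most $C\ell^k$ disjoint sets $A_a$ covering all but volume $C\delta$ of the cube. Each comes with an integer $0\le r\le k$ and the following data.*

1. *A set $U_a\subseteq\mathbb R^m$ and a map $s_a:U_a\to(0,1)^r$, semialgebraic of bounded complexity.*
2. *Maps $z_a:(0,1)^r\times(0,1)^{k-r}\to A_a$ and $J_a:(0,1)^k\to(0,\infty)$ such that $z_a$ and $\log J_a$ are $C\ell^k$-Lipschitz.*

*They satisfy $\Psi(z_a(s_a(y),t))=y$ and, for every measurable $\varphi\ge0$,*
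$$\int_{A_a}\varphi\,dz=\int_{U_a}\int\varphi(z_a(s_a(y),t))\,J_a(s_a(y),t)\,dt\,\lambda(dy).\tag{4.1}$$

*proof of lemma 4.2.* Take a cell decomposition compatible with the graph of $\Psi$, putting the target coordinates first. Up to a null set, it splits the cube into boundedly many open sets $A$, each mapped submersively into one cell of $\mathbb R^m$. Identify each $r$-dimensional cell with an open subset of $\mathbb R^r$ by a coordinate projection. Let $\lambda$ be the sum of the resulting Lebesgue measures, with a unit mass when $r=0$.

In the refinements below we discard null sets to keep all pieces open. Split $A$ so that a fixed $r\times r$ minor $\mathcal J$ of $d\Psi$ is largest in absolute value. Let $z''$ be the coordinates not used in this minor. Split again so that $(\Psi,z'')$ is injective.

We first restrict the range of $|\mathcal J|$. It satisfies a nontrivial polynomial equation $\sum_ib_i(z)|\mathcal J|^i=0$ of bounded degree. By Carbery–Wright, outside volume $C\delta$ each nonzero $b_i$ satisfies $|b_i(z)|\ge\delta^C\|b_i\|_\infty$, the norm being taken on the cube.

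The two largest terms of the equation are comparable. So $|\mathcal J|$ is within a factor $\delta^{-C}$ of one of the numbers $(\|b_i\|_\infty/\|b_j\|_\infty)^{1/(j-i)}$. After discarding the exceptional set and splitting again, there is a number $\gamma_A>0$ with
$$\delta^C\le|\mathcal J|/\gamma_A\le\delta^{-C}\quad\text{on }A.\tag{4.2}$$

The number $\gamma_A$ is uncontrolled, so we change coordinates in the target. Choose a semialgebraic section $\zeta:\Psi(A)\to A$. Almost everywhere $d\Psi\,d\zeta=I$. By Cauchy–Binet and (4.2), some $r\times r$ minor of $d\zeta$ has absolute value at least $\delta^C/\gamma_A$.

Split $\Psi(A)$, and $A$ with it, so that this minor belongs to a fixed $r$-tuple $\xi$ of coordinates of $\zeta$, and so that $\xi$ is injective. Then
$$\iota=(\xi\circ\Psi,z''):A\to(0,1)^k$$
is injective. Its Jacobian is at least $\delta^C$ in absolute value, since $\gamma_A$ cancels.

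Apply lemma 4.1, with a sufficiently large fixed power of $\delta$, to $1+\mathbf 1_{\iota(A)}$, $(1+z_i)\circ\iota^{-1}$ and $(|\mathcal J|/\gamma_A)\circ\iota^{-1}$. Keep the charts $\psi$ with image in $\iota(A)$. By the Jacobian bound, the omitted part of $A$ has volume $O(\delta)$.

Writing $\psi'$ for the first $r$ coordinates of $\psi$, put
$$U_a=\xi^{-1}(\operatorname{im}\psi'),\quad s_a=(\psi')^{-1}\circ\xi,\quad z_a=\iota^{-1}\circ\psi,\quad J_a=\frac{w_{r+1}\cdots w_k}{|\mathcal J\circ z_a|},$$
and let $A_a$ be the image of $z_a$. The Lipschitz bounds come from lemma 4.1. Formula (4.1) is the change of variables $dz=|\mathcal J|^{-1}\lambda(dy)\,dz''$. □

## 5. THE MAIN THEOREM

In this section $\phi$ is a model of size $d$ with values in $\mathbb R^m$. Two more lemmas prepare the main theorem.

**Lemma 5.1.** *Let $c\in(0,1)$ and $0<\epsilon\le1/2$. There are at most $C\log^C(1/\epsilon)$ semialgebraic functions $\theta_j:\mathbb R^m\to[0,1]$ of complexity at most $C$, and a function $b\ge0$ with $\int b\,d\nu\le C\epsilon$, such that for all $y,y'$,*
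$$\|P_y-P_{y'}\|_*\le C\epsilon^{-c}\sum_j|\theta_j(y)-\theta_j(y')|+b(y)+b(y').$$
*Here $C=C(m,d,c)$.*

*proof of lemma 5.1.* We may assume that $\epsilon$ is small and that $f=(f_1,\dots,f_d)$ is nonconstant. Take $F,S,\Xi$ from lemma 3.2 and $\alpha$ from lemma 3.3. Apply lemma 3.5 to $(F,S)$ with $A=1/\alpha$, with $c/5$ in place of $c$, and with $M$ from lemma 3.6. We obtain $(\tilde F,\tilde S)=H(q)$. Put
$$\tilde\phi=\Psi\big(\Xi(\tilde F,\operatorname{sgn}\tilde S)\big)=\tilde\Psi(q).$$
The map $\tilde\Psi$ is semialgebraic of bounded complexity, in a bounded number $k$ of variables. Test families need no regularity in their first argument, so lemma 3.3 gives
$$|\mathbb Eg(\phi(X),X)-\mathbb Eg(\tilde\phi(X),X)|\le C\epsilon\tag{5.1}$$
for every test family $g$.

Put $T=\epsilon^{-c/5}$ and take $\chi,\sigma_z,p$ from lemma 3.6. Apply lemma 4.2 to $\tilde\Psi$ on $(-3T,3T)^k$, after rescaling. Since $p\le C\epsilon^{-C}$, we can take $\delta$ to be a fixed power of $\epsilon$ for which the omitted set has $p$-integral at most $\epsilon$.

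For $y\in U_a$ and $s=s_a(y)$, define
$$\mu^a_y=\int\sigma_{z_a(s,t)}J_a(s,t)\,dt,\qquad\rho^a_y=\int p(z_a(s,t))J_a(s,t)\,dt.$$
Set both to zero outside $U_a$. Let $\mu^\circ_y$ and $\rho^\circ_y$ be their sums over $a$. Let the $\theta_j$ list the indicators of the $U_a$ and the coordinates of the $s_a$, extended by zero. Write $\Theta=\sum_j|\theta_j(y)-\theta_j(y')|$.

For $y,y'$ outside a $\lambda$-null set, we claim that
$$\|\mu^\circ_y-\mu^\circ_{y'}\|_*\le K\Theta\,(\rho^\circ_y+\rho^\circ_{y'}),\qquad K=CT^4\ell^k\le C\epsilon^{-c}.\tag{5.2}$$
It suffices to check this for each $a$. The only nontrivial case is $y,y'\in U_a$ with $\Theta\le1/K$. For fixed $t$, the two values of $z_a$ are then at distance $O(T\ell^k\Theta)$, and the two values of $J_a$ have ratio $1+O(\ell^k\Theta)$. Applying (3.2) and integrating in $t$ proves the claim.

By (4.1), $\lambda(dy)\mu_y^\circ(dx)$ is the image of $\chi\mathbf 1_{\{q\in\bigcup A_a\}}P$ under $x\mapsto(\tilde\phi(x),x)$. It therefore differs from the law of $(\tilde\phi(X),X)$ by a measure of mass at most $C\epsilon$.

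Write $\nu=\rho\lambda+\nu_s$, with $\nu_s$ singular, and put
$$E_y=\|\rho_yP_y-\mu^\circ_y\|_*+\big(\rho^\circ_y-\mu^\circ_y(1)\big).$$
The second term has integral at most $\epsilon^{k+1}(6T)^k\le C\epsilon$. Thus (5.1) and (2.1) give
$$\int E_y\,\lambda(dy)+\nu_s(\mathbb R^m)\le C\epsilon.$$

Also $\rho_y^\circ\le\rho_y+E_y$. If $\rho_y,\rho_{y'}>0$ and $K\Theta\le1$, then (5.2) yields
$$\|P_y-P_{y'}\|_*\le\frac{2\|\rho_yP_y-\rho_{y'}P_{y'}\|_*}{\max(\rho_y,\rho_{y'})}\le4K\Theta+\frac{4E_y}{\rho_y}+\frac{4E_{y'}}{\rho_{y'}}.$$
The resulting bound is trivial if $K\Theta>1$. Put $b=2$ where $\rho=0$, and also on a $\lambda$-null set that carries $\nu_s$ and contains all exceptions. Elsewhere put $b=4E/\rho$. □

**Lemma 5.2.** *Let $h(y,\tau)=\sup_gP_y(|g-P(g)|>\tau)$, the supremum being over 1-Lipschitz functions. There are $C,\beta>0$, depending only on $m,d$, such that $\int h(y,\tau)\,\nu(dy)\le Ce^{-\tau^\beta}$ for $\tau\ge1$.*

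*proof of lemma 5.2.* Apply lemma 5.1 with $c=1/2$, and partition $\mathbb R^m$ by the integer parts of the $\theta_j/\epsilon^2$. There are at most $\exp(C\log^C(1/\epsilon))$ parts. For a part $U$ of positive mass, put $P_U=P(\cdot\mid Y\in U)$. Averaging over $y'\in U$ gives
$$\sum_U\int_U\|P_y-P_U\|_*\,\nu(dy)\le C\epsilon.$$
The function $\min(1,(|g-P(g)|-\tau+1)_+)$ is a test function. By Gaussian concentration, each $y\in U$ satisfies
$$h(y,\tau)\le\|P_y-P_U\|_*+\frac{2e^{-(\tau-1)^2/2}}{\nu(U)}.$$
Integrate, and take $\epsilon=e^{-\tau^\beta}$ with $\beta$ sufficiently small. □

**Theorem 5.3.** *For all $m,d\ge1$ and $c\in(0,1)$ there are $B,C$ with the following property. For every $n$, every model $\phi:\mathbb R^n\to\mathbb R^m$ of size $d$, and every pairing $\pi$, the disintegration of the standard Gaussian measure satisfies*
$$\int W(P_y,P_{y'})\,\pi(dy,dy')\le C\,\kappa_B(\pi)^{1-c}.$$

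*proof of theorem 5.3.* Apply lemma 5.1 with $c/3$. Choose $B$, independently of $\epsilon$ and $t$, so that every set $\{\theta_j>t\}$ has complexity at most $B$. Write $\kappa=\kappa_B(\pi)$.

Such a set can separate $y$ from $y'$ only if one of its defining polynomials has different signs at these points. Integrating over $t\in[0,1]$ gives $\int|\theta_j(y)-\theta_j(y')|\,d\pi\le B\kappa$. Therefore
$$\int\|P_y-P_{y'}\|_*\,d\pi\le C\epsilon^{-2c/3}\kappa+C\epsilon.$$

For $\tau\ge1$, truncating $g-P(g)$ at $\pm\tau$ shows that
$$W(P_y,P_{y'})\le\tau\|P_y-P_{y'}\|_*+\int_\tau^\infty\big(h(y,s)+h(y',s)\big)\,ds.$$
With $\tau=\epsilon^{-c/3}$, lemma 5.2 gives $\int W\,d\pi\le C\epsilon^{-c}(\kappa+\epsilon)$. Take $\epsilon=\kappa/2$, or let $\epsilon\to0$ if $\kappa=0$. □

**Corollary 5.4.** *Let $m=1$ and let $y(u)$ be the quantile function of $Y$. For $0<h<1$,*
$$\int_0^{1-h}W(P_{y(u)},P_{y(u+h)})\,du\le C(d,c)\,h^{1-c}.$$

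*proof of corollary 5.4.* If $\deg R\le B$, then $\operatorname{sgn}R(y(u))$ has at most $2B$ jumps. So the pairing defined by this integral has $\kappa_B\le2Bh$. □

The case $c=0$ would say that the curve of conditional distributions has length bounded independently of $n$. This is false even for the smaller distance $\|\cdot\|_*$.

**Proposition 5.5.** *For each $n\ge2$ there are a quadratic $\phi:\mathbb R^n\to\mathbb R$ and a pairing $\pi$ such that, for all $B\ge1$,*
$$\int\|P_y-P_{y'}\|_*\,d\pi\ge\frac{n-1}{4B}\,\kappa_B(\pi)>0.$$

*proof of proposition 5.5.* Let $\phi=\sum_i\delta^{2i}x_i^2$. Put $t_j=\delta^{2j+1}$ for $1\le j\le n$, $t_{n+1}=0$, and $I_j=(t_{j+1},t_j]$.

Given $\phi\le t_j$, the first $j$ coordinates have absolute value at most $\sqrt\delta$. The others have a density, relative to their Gaussian law, proportional to
$$(1+O_n(\delta))\Big(1-\sum_{i>j}\delta^{2(i-j)-1}x_i^2\Big)_+^{j/2}.$$
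As $\delta\to0$, the first $j$ coordinates thus tend to zero and the others become standard Gaussian. The same holds given $\phi\in I_j$, since for $j<n$ the event $\phi\le t_{j+1}$ forces $|x_{j+1}|\le\sqrt\delta$.

For small $\delta$, the conditional means of $\min(|x_{j+1}|,1)$ given $\phi\in I_j$ and given $\phi\in I_{j+1}$ therefore differ by at least $1/2$. Let $\nu_j=\nu(\cdot\mid I_j)$, $\eta=\min_j\nu(I_j)$ and $\pi=\eta\sum_{j<n}\nu_j\otimes\nu_{j+1}$. The integral is at least $(n-1)\eta/2$. Each real root of a polynomial lies in at most two of the intervals $I_j\cup I_{j+1}$, so $0<\kappa_B(\pi)\le2B\eta$. □

## 6. INFERENCE BY SIMULATION

Draw $X_1,\dots,X_N$ independently from $P$ and put $Y_i=\phi(X_i)$. A *selection rule* chooses an index $I$, possibly at random, from $(y,Y_1,\dots,Y_N)$ alone. Let $Q_y$ be the law of $X_I$, over both the simulations and the choice.

**Theorem 6.1.** *For each $m$ there is a selection rule such that, for every model $\phi:\mathbb R^n\to\mathbb R^m$ of size $d$, every $c>0$ and every $N\ge2$,*
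$$\mathbb E\,W(P_Y,Q_Y)\le C(m,d,c)\,N^{-1/m+c}.$$
*If $m=1$ and $Y$ has no atoms, choosing the nearest $Y_i$ achieves this bound. For $\phi(x)=(x_1,\dots,x_m)$, every selection rule has mean error at least $N^{-1/m}/C(m)$.*

*proof of theorem 6.1.* We use a theorem of Chazelle and Welzl [ChW89]. Suppose any $t$ sets of a set system divide the ground set into $O(t^m)$ classes. Then any $N$ points lie on a spanning path of which each set separates $O(N^{1-1/m}\log^2N)$ consecutive pairs.

The sets $\{R>0\}\subseteq\mathbb R^m$ with $\deg R\le B$ satisfy this hypothesis [BPR06]. Hence any $N+1$ points, with repetitions allowed, have a cyclic order along which each such polynomial changes sign at most $C_BN^{1-1/m}\log^2N$ times. Choose $B_N\to\infty$ so slowly that $C_{B_N}=O(\log N)$.

The rule is as follows.

1. Put $Y_0=y$.
2. Among the cyclic orders of $\{0,\dots,N\}$ that minimize the maximal number of sign changes in degree $B_N$, choose one uniformly.
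3. Let $I$ be the successor of $0$.

Given the outputs and $I$, the point $X_I$ has law $P_{Y_I}$. Let $Y_0\sim\nu$ be independent of the simulations. By convexity,
$$\mathbb E\,W(P_{Y_0},Q_{Y_0})\le\mathbb E\,W(P_{Y_0},P_{Y_I}).$$
By exchangeability, $(Y_0,Y_I)$ is distributed as a uniformly chosen consecutive pair of the cycle. Its law is therefore a pairing, with $\kappa_{B_N}\le CN^{-1/m}\log^3N$. Theorem 5.3 proves the bound once $B_N\ge B$. For the boundedly many remaining $N$, use the theorem with $\kappa_B\le1$.

Now let $m=1$, let $\nu$ have no atoms, and let $Y_I$ be the nearest neighbor of $Y_0$. A point is the nearest neighbor of at most two others, so by exchangeability the law of $Y_I$ is at most $2\nu$. A fixed number lies between $Y_0$ and $Y_I$ only if $Y_0$ is one of the two sample points adjacent to it. This has probability at most $2/(N+1)$. Half the law of $(Y_0,Y_I)$ is thus a pairing with $\kappa_B\le B/(N+1)$, and theorem 5.3 applies.

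For the coordinate projection, $W(P_y,Q_y)\ge\mathbb E\min_i|Y_i-y|$. The Gaussian density is bounded, so $\mathbb P(\min_i|Y_i-y|\le t)\le CNt^m$. This gives the lower bound. □

For $m=2$, Euclidean nearest neighbors have no uniform rate at all. In (1.1), fix $N$ and let $\delta\to0$. The selected index becomes independent of the second coordinates, and the mean error stays bounded away from zero.

## 7. RELATED WORKS

The setting and the question come from [Lee20]. Formulas for disintegrations at regular values are given in [DPC25], and sufficient conditions for their continuity in [PR22]. Error bounds for numerical disintegration [COSG19] and for approximate Bayesian computation [BCG15, BVW15] assume regularity of the conditional distributions or of a joint density, and their constants depend on it. Theorems 5.3 and 6.1 need no such assumption within our class of models.

The closest dimension-free results known to us concern the law of a polynomial map, rather than its conditional distributions. They include total variation estimates [NNP13], fractional smoothness [BKZ18], and the recent estimates for log-concave measures in [KZ26]. For vector-valued maps their constants depend on a measure of nondegeneracy, and their exponents decrease with the degree. Lemma 3.3 uses the integration by parts method of [NNP13, BKZ18]. In our argument, lemma 3.2 removes the nondegeneracy assumption. The small exponent of lemma 3.3 then affects only the precision required in lemma 3.5.

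The decomposition behind lemma 3.5 is due to Kane [Kan17] and was strengthened in [DKK+24]. The restriction to a random sphere in lemma 3.1 follows the use of random circles in [Kan11]. Parametrizations by logarithmically many charts outside a small set appear in [Yom08] and [BN19]. Controlling derivatives along a semialgebraically chosen worst section, as in lemma 4.1, is an idea used in [Kur98] and [PW06]. To our knowledge, the estimate of conditional distributions by polynomial crossing probabilities is new, as is its consequence for sampling.

## 8. POTENTIAL APPLICATIONS

Theorem 6.1 gives a guarantee for simulation-based inference with Gaussian latent variables and semialgebraic summaries of bounded size, including summaries that are almost redundant. Theorem 5.3 also gives a way to assess other procedures. Any scheme that matches observations without distorting their law inherits an error bound from its crossing probability, which involves the outputs alone.

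Some limits of these results should be noted.

- The error is averaged over the observation. We claim no bound at a prescribed exceptional $y$.
- We count simulations. We do not bound the time needed to choose the cycle.
- The induction in lemma 3.5 gives extremely large constants as $d$ grows or $c$ decreases.
- We do not know whether the loss $\kappa^{-c}$ can be replaced by a power of $\log(1/\kappa)$, or whether the theorem extends to log-concave priors.
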